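# EXACT RATE EXPONENTS FOR JOINT ESTIMATION AND DOMAIN SELECTION IN SPARSE VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A functionally sparse estimate of a time-varying coefficient is judged by two losses: its integrated squared error, and the length of time on which it is wrongly zero or wrongly nonzero. Tu, Park and Wang (2020) observed that tuning criteria address only the first, and left open how to balance the two. We solve a minimax version of this problem. The coefficient lies in an unknown member of a family of classes, indexed by a smoothness $s\in[1,\bar s]$, a margin exponent $\kappa\le 1/\bar s$, and an exponent limiting the number of active periods. For every such family, three explicit conditions determine which polynomial rates a single estimator can achieve for both losses on all classes. Necessity is proved for Gaussian errors and a sufficiently large class radius. Sufficiency, up to logarithms, is proved for sub-Gaussian longitudinal data with boundedly many visits per subject and polynomially many covariates, of which boundedly many are relevant. Our estimator chooses its knots through a lower confidence bound for the mass of weak signal. When the number of active periods is bounded, both minimax exponents are attained adaptively. Otherwise, adaptation can cost a power of $n$ even if the smoothness is known, and optimal squared error on one class can exclude every polynomial rate of domain recovery on another.

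*Key words and phrases:* Adaptation, domain selection, functional sparsity, knot selection, longitudinal data, minimax rate.

## 1. Introduction

Consider the varying coefficient model (Hastie and Tibshirani (1993))

$$y(t)=\boldsymbol x^T(t)\boldsymbol\beta(t)+\epsilon(t),\qquad t\in[0,1],\tag{1.1}$$

observed at a few times on each of $n$ subjects. An analyst wants to know how large each effect $\beta_i(t)$ is, and when it is present. A coefficient has *global sparsity* if it vanishes identically, and *local sparsity* if it vanishes on part of the time domain. Finding the set where it is nonzero is the domain selection problem.

Estimators with exact zero regions were developed by James, Wang and Zhu (2009), Zhou, Wang and Wang (2013), and Wang and Kai (2015). Tu, Park and Wang (2020) treated both kinds of sparsity in (1.1) with a group bridge penalty on spline coefficients. Later contributions include Wang et al. (2023) and Fontaine et al. (2026). In their study of knot selection, Tu, Park and Wang (2020, Section 4, Scenario 3) point out that existing criteria target squared error and barely react to errors in the zero region. They pose the construction of a suitable measure as an open problem.

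We formalize the problem as follows. Prescribe, for each class in a family, one rate for squared error and one for domain error. When can a single estimator meet all the prescriptions? For the three-parameter classes of Section 2.1, under the sampling conditions of Section 3, we give a necessary and sufficient condition on the exponents. We also construct an estimator that meets every feasible prescription.

The two aims can be incompatible. Under Gaussian errors, suppose an estimator attains the optimal squared error $n^{-8/9}$ over functions with four bounded derivatives. Then its domain error has no polynomial rate over a Lipschitz class on which $n^{-1/15}$ is achievable, up to logarithms. There is also an obstruction unrelated to unknown smoothness. It arises among functions with two bounded derivatives when the number of active periods is uncertain.

The closest earlier theory concerns level sets. Rigollet and Vert (2009) found the minimax symmetric difference rate for density level sets with flat parts, using a bandwidth and an offset that depend on the smoothness. Their exponent is the case $\nu=1/s-\kappa$ of our exponent $r$ below. Patschkowski and Rohde (2016) studied density supports under a margin condition, and Singh, Scott and Nowak (2009) obtained adaptive Hausdorff rates under local regularity conditions. Mallik et al. (2011) and Hušková, Neumeyer and Selk (2026) estimate a single departure from a baseline.

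Other conflicts between losses appear in Yang (2005), Cai, Low and Zhao (2007), and Song and Cheng (2023). Abraham, Castillo and Roquain (2024) exhibit a polynomial cost of adaptation in multiple testing. To our knowledge, the jointly attainable rates for a function and its domain have not been determined before.

Section 2 constructs the estimator, and Section 3 states the theorems. Section 4 evaluates the attainable rates in three scenarios. The assumptions and all proofs are in the Supplementary Material.

## 2. Methodology

We observe $y_{kl}=\boldsymbol x_{kl}^T\boldsymbol\beta(t_{kl})+\epsilon_{kl}$, for $l\le n_k$ and $k\le n$. The procedure is applied to each coefficient, so we fix $i$ and write $f=\beta_i$. The Lebesgue measure of a set $A$ is $|A|$.

### 2.1. Measures of functional sparsity

Let $S(f)=\{t:f(t)\ne0\}$. The two losses are

$$\|\hat f-f\|_2^2\qquad\text{and}\qquad d(\hat f,f)=|S(\hat f)\,\triangle\, S(f)|.$$

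An *active period* is a connected component of $S(f)$, and its *height* is the supremum of $|f|$ on it. Put

$$W(u)=|\{0<|f|\le u\}|,\qquad N(u)=\#\{\text{active periods of height}>u\}.$$

Fix $\bar s\ge1$ and $M\ge1$. Let $\mathcal H(s)$ consist of the functions whose derivatives up to order $q=\lceil s\rceil-1$ are bounded by $M$, and whose $q$th derivative is $(s-q)$-Hölder with constant $M$. For $\theta=(s,\kappa,\nu)$ in

$$\Theta^*=\{1\le s\le\bar s,\ \ 0\le\kappa\le1/\bar s,\ \ \nu\ge0,\ \ \kappa+\nu\le1/s\},$$

define

$$\mathcal F_\theta=\{f\in\mathcal H(s):\ W(u)\le Mu^\kappa,\ \ N(u)\le Mu^{-\nu}\log(e/u)\ \text{ for }0<u\le1\}.$$

The bound on $W$ is the margin condition of Polonik (1995). A function that leaves zero like $t^{1/\kappa}$ has margin exponent $\kappa$. The restriction $\kappa\le1/\bar s$ makes such an onset compatible with every smoothness considered.

The value $\nu=0$ covers a bounded number of active periods. At the other extreme, $\nu=1/s-\kappa$, the bound on $N$ holds automatically up to its constant (Lemma 7). In particular, $\theta=(s,0,1/s)$ corresponds to a whole Hölder ball. We associate four exponents with $\theta$:

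$$\alpha=\frac{s}{2s+1},\qquad a=\frac1{2+\kappa+\nu},\qquad r=\kappa a,\qquad\gamma=(1+\kappa)a.\tag{2.1}$$

The analyst specifies a family $\Theta\subset\Theta^*$ and two functions $\tau,\rho:\Theta\to[0,\infty)$. They request squared error $n^{-\tau(\theta)}$ and domain error $n^{-\rho(\theta)}$ on $\mathcal F_\theta$. Neither the true $\theta$ nor $M$ is known to the procedure.

### 2.2. Pilot estimation

Let $L=\log n$, $\lambda_n=Ln^{-1/4}$, and $\delta=L^3n^{-1/2}$. Split the subjects into three groups of nearly equal size, and split $[0,1]$ into $\lceil\sqrt n\rceil$ equal bins $I$. Within one group, put

$$\hat\Sigma_I=n^{-1/2}\sum_{t_{kl}\in I}\boldsymbol x_{kl}\boldsymbol x_{kl}^T,\qquad\hat{\boldsymbol c}_I=n^{-1/2}\sum_{t_{kl}\in I}\boldsymbol x_{kl}y_{kl}.$$

Let $\hat{\boldsymbol b}_I$ minimize $\|\boldsymbol b\|_1$ subject to $\|\hat{\boldsymbol c}_I-\hat\Sigma_I\boldsymbol b\|_\infty\le\lambda_n$. Let $\hat{\boldsymbol\omega}_I$ minimize $\boldsymbol\omega^T\hat\Sigma_I\boldsymbol\omega$ subject to $\|\hat\Sigma_I\boldsymbol\omega-\boldsymbol e_i\|_\infty\le\lambda_n$. An infeasible program returns zero. Define

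$$Y(t)=\hat b_{I,i}+\hat{\boldsymbol\omega}_I^T(\hat{\boldsymbol c}_I-\hat\Sigma_I\hat{\boldsymbol b}_I),\qquad t\in I.$$

This is a Dantzig selector (Candès and Tao (2007)), debiased as in Zhang and Zhang (2014) and Javanmard and Montanari (2014), and undersmoothed in the spirit of Fan and Zhang (1999). The three groups give independent pilots $Y,Y',Y''$.

Let $\mathcal G$ be the set of widths $2^{-j}$ in $(\delta/2,1]$. A width $h$ corresponds to $1/h-1$ equally spaced interior knots. We call the closed knot intervals *$h$-cells*, and write $\sigma_h=\delta h^{-1/2}$ for their noise level. With $\Pi_h$ denoting averaging over $h$-cells, the candidate domains are

$$\hat S_h=\{|\Pi_hY|>2\sigma_h\},\qquad h\in\mathcal G.$$

For $g\in\mathcal G$, let $\tilde f_g$ be the $L_2$ projection of $Y$ onto piecewise polynomials of degree $\lceil\bar s\rceil-1$ on the $g$-cells.

### 2.3. A measure of weak signal

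For $z>0$, the quantity $|v|-v^2/z$ is positive only when $0<|v|<z$. Its integral along a function therefore measures signal that is present but weak. We construct a lower confidence bound for this integral.

Given a set $A$, cut it from left to right into pieces of measure $h$, the last possibly smaller. Let $\Pi_h^A$ average over these pieces and vanish outside $A$. If $A$ is a union of $h$-cells, then $\Pi_h^A=1_A\Pi_h$. Put

$$D(A,h)=\delta^2\lceil|A|/h\rceil^{1/2},\qquad\hat E(A,h)=2\int(\Pi_h^AY')(\Pi_h^AY'')+6D(A,h).$$

For a union $A$ of $h$-cells, also put

$$\hat\mu(A,h)=\max\sum_J\Big\{\Big|\int_{A\cap J}Y'\Big|-\delta|A\cap J|^{1/2}\Big\}.$$

The maximum is over partitions of $[0,1]$ into intervals $J$ with endpoints in $h\mathbb Z$, and can be found by dynamic programming. For $H,g,h\in\mathcal G$ with $h\le\min(g,H)$, our criterion is

$$T(H,g,h)=\hat\mu(A,h)-\frac{\hat E(A,h)}{12L\sigma_g},\qquad A=\hat S_H\cap\{|\Pi_h\tilde f_g|\le L\sigma_g\}.\tag{2.2}$$

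### 2.4. Choice of the number of knots

Put $u_\theta=\delta^{2a}$, and let $h_\theta$ be the largest $h\in\mathcal G$ with $h\le u_\theta^{\kappa+\nu}$. Then $u_\theta\le\sigma_{h_\theta}<\sqrt2u_\theta$. Call $\theta\in\Theta$ *compatible* if $\rho(\theta)>0$ and

$$T(H,g,h)\le L^3\sigma_g(\sigma_g^\kappa+h\sigma_g^{-\nu})\quad\text{for all }(H,g,h).\tag{2.3}$$

A compatible $\theta$ is *admissible* if

$$|\hat S_{h_\theta}\triangle\hat S_{h_{\theta'}}|\le L^4\delta^{2\min\{\rho(\theta),\rho(\theta')\}}\tag{2.4}$$

for every compatible $\theta'$ with $h_{\theta'}\le h_\theta$. This comparison follows Lepski (1991), with (2.3) deciding which classes take part.

Choose an admissible $\hat\theta$ whose value of $\rho$ is within $1/L$ of the supremum over admissible points. Set $\hat S^\circ=\hat S_{h_{\hat\theta}}$, or $\hat S^\circ=\emptyset$ if no point is admissible.

### 2.5. The function estimate

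Some regions outside $\hat S^\circ$ may be needed to control squared error. For each $g\in\mathcal G$ and each sign, define a *band* $B=\{L\sigma_g<\pm\tilde f_g\le2L\sigma_g\}$. The band is *accepted* if both of the following hold:

(a) For some $\theta\in\Theta$, $\ \delta^{2\tau(\theta)}\sigma_g^{-2}\le|B|\le L^2\sigma_g^\kappa$.

(b) $\pm\int_BY'\ge2\sigma_g|B|$, and $\hat E(B,h)\le27L^2\sigma_g^2|B|+12D(B,h)$ for all $h\in\mathcal G$.

Let $\hat S$ be the union of $\hat S^\circ$, the accepted bands, and $B_\infty=\{|\tilde f_{g_{\min}}|>L\sigma_{g_{\min}}\}$, where $g_{\min}=\min\mathcal G$.

Let $\hat g$ be the largest $g$ such that $\|\tilde f_g-\tilde f_{g'}\|_\infty\le L\sigma_{g'}$ for all $g'\le g$. Our estimate $\hat\beta_i$ is zero outside $\hat S$. On $\hat S$, it is $\tilde f_{\hat g}$ with its modulus clipped to $[1/n,L]$. Thus $S(\hat\beta_i)=\hat S$.

For infinite $\Theta$, measurability can be ensured by rounding each $\theta$-dependent bound outward to a power of two. This leaves finitely many distinct rules and affects only constants.

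## 3. Large-Sample Properties

Assumptions (A1)–(A5) are listed in the Supplementary Material. The first four require independent subjects, boundedly many visits, nondegenerate sub-Gaussian covariates, and sub-Gaussian errors. The dimension $p$ may grow polynomially, with boundedly many nonzero coefficients, all Lipschitz. Dependence within a subject is allowed. Assumption (A5), used only for lower bounds, requires nondegenerate Gaussian errors.

Call $(\tau,\rho)$ *attainable* if one sequence of estimators satisfies, for every $\theta\in\Theta$,

$$\sup_{\beta_i\in\mathcal F_\theta}E\|\hat\beta_i-\beta_i\|_2^2\le n^{-\tau(\theta)+o(1)},\qquad\sup_{\beta_i\in\mathcal F_\theta}E\,d(\hat\beta_i,\beta_i)\le n^{-\rho(\theta)+o(1)}.$$

The suprema also run over the remaining coefficients, subject to (A4).

For an ordered pair $(\theta_0,\theta_1)$, subscripts indicate where an exponent is evaluated. Define

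$$\Gamma=\frac{2\kappa_0\gamma_1}{1+\kappa_0+(2+\kappa_0)\gamma_1},\qquad\Delta=\frac{\kappa_0(1+\kappa_1)\max(a_1,\alpha_0)}{1+\kappa_0}.$$

Consider the following conditions, imposed for all $\theta,\theta_0,\theta_1\in\Theta$:

(C1) $\ \tau(\theta)\le2\alpha$ and $\rho(\theta)\le r$.

(C2) $\ \min(\rho_0,\rho_1)\le\min(\Gamma,\Delta)$.

(C3) $\ \rho_1\le\Gamma$, or $\ \rho_1+(1+2\gamma_1)\tau_0\le4\gamma_1$.

**Theorem 1** (Necessity)**.** *Assume (A1)–(A5), and let $M$ exceed a constant depending only on $\bar s$. For any $\Theta\subset\Theta^*$, every attainable pair $(\tau,\rho)$ satisfies (C1)–(C3).*

**Theorem 2** (Sufficiency)**.** *Assume (A1)–(A4). Let $\Theta\subset\Theta^*$, and let $(\tau,\rho)$ satisfy (C1)–(C3). Let $n$ exceed a constant depending only on $M$, $\bar s$, and the constant in the assumptions. With probability at least $1-n^{-2}$, the estimator of Section 2 has both of the following properties:*

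*(i) For every $i$ and every $\theta\in\Theta$ with $\beta_i\in\mathcal F_\theta$,*

$$\|\hat\beta_i-\beta_i\|_2^2\le(\log n)^{12}n^{-\tau(\theta)},\qquad d(\hat\beta_i,\beta_i)\le(\log n)^{12}n^{-\rho(\theta)}.$$

*(ii) For every $i$ with $\beta_i\equiv0$, we have $\hat\beta_i\equiv0$.*

*In particular, $(\tau,\rho)$ is attainable.*

Under the assumptions of Theorem 1, therefore, attainability is equivalent to (C1)–(C3). Whatever exponents any other method achieves on these classes, our procedure achieves them too when they are supplied as targets.

The conditions have a simple interpretation. A plateau of length $n^{-b}$ and height $n^{-\xi}$ can be imitated by narrow spikes on a zero background. To have the same mass and obey the margin condition of $\theta_1$, the spikes must have height at least of order $n^{-\eta}$, where

$$\eta=(b+\xi)/(1+\kappa_1).\tag{3.1}$$

Declaring the region inactive costs $n^{-b}$ in domain error and $n^{-b-2\xi}$ in squared error if the plateau is true. Declaring it active costs $n^{-b}$ if the spikes are true.

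For $\kappa_0>0$, the lowest plateau allowed by $\theta_0$ has $\xi=b/\kappa_0$. With this value, direct algebra gives

$$\begin{gathered}b\le\Gamma\iff b+2\xi+\eta/a_1\le2,\qquad b\le\Delta\iff\eta\le\max(a_1,\alpha_0),\\ b\le r_0\implies b+2\xi\le1.\end{gathered}\tag{3.2}$$

The first relation says that a quadratic statistic can detect the spikes. The second fails when the spikes are individually invisible and are also smooth enough for $\theta_0$. The plateau can then carry spikes of its own that conceal the difference in any fixed number of moments.

For a single class, take $b=r$ in (3.2). Then $\xi=\eta=a$, so $(\tau,\rho)=(2\alpha,r)$ is attainable; the case $\kappa=0$ is immediate. Hence the minimax domain exponent is $\kappa/(2+\kappa+\nu)$. Up to logarithms, $\hat S_{h_\theta}$ attains it with $n^{(\kappa+\nu)/(2+\kappa+\nu)}$ knots. This never exceeds the order $n^{1/(2s+1)}$ suited to squared error.

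The theorems identify exponents. The logarithmic factors are not optimized, and the thresholds would need calibration before use at moderate sample sizes.

## 4. Three Scenarios

The conclusions below are consequences of the two theorems, under the assumptions of Theorem 1. When checking (C2), we take $b=\min(\rho_0,\rho_1)>0$ in (3.2).

**Scenario 1: Few active periods**

Suppose $\nu=0$ throughout $\Theta$, with $s$ and $\kappa$ unknown, and assume (C1). Then $r_1=2\gamma_1-1$, so (C3) follows from $\tau_0\le1$. Also $b+\xi\le(1+r_1)/2=\gamma_1$. Thus $\eta\le a_1$, which gives (C2).

One estimator therefore attains both $n^{-2s/(2s+1)}$ and $n^{-\kappa/(2+\kappa)}$ on every class, up to logarithms. This covers the finite unions of intervals considered by Tu, Park and Wang (2020), under a margin condition.

**Scenario 2: Known smoothness**

Suppose all points of $\Theta$ have the same $s$, and assume (C1). The inequalities $\rho_1\le\gamma_1-\alpha$ and $\alpha\le\min(\gamma_1,1/2)$ give (C3), so optimal squared error has no cost. Since $\alpha_0\le a_1$, condition (C2) reduces to

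$$\min(\rho_0,\rho_1)\le\kappa_0\gamma_1/(1+\kappa_0).$$

All minimax exponents are thus simultaneously attainable if and only if no pair has both $0<\kappa_0<\kappa_1$ and $\gamma_1<\gamma_0$.

For example, take $\bar s=2$, $\theta_0=(2,1/5,0)$, and $\theta_1=(2,1/4,1/4)$. The minimax domain exponents are $1/11$ and $1/10$. The maximal attainable pairs are $(1/11,1/12)$ and $(1/12,1/10)$. No rule for choosing knots is rate optimal on both of these twice differentiable classes.

**Scenario 3: Squared error against domain error**

Let $\Theta$ consist of $\theta_0=(\bar s,0,1/\bar s)$ and any $\theta_1$ with $\kappa_1>0$. Here $\Gamma=0$. Besides (C1), the only restriction is that a positive $\rho_1$ requires

$$\rho_1+(1+2\gamma_1)\tau_0\le4\gamma_1.$$

For $\bar s=4$ and $\theta_1=(1,1/5,4/5)$, this reads $5\rho_1+9\tau_0\le8$. The optimal value $\tau_0=8/9$ forces $\rho_1=0$. The optimal value $\rho_1=1/15$ forces $\tau_0\le23/27$. Every point on the segment between these extremes is attainable.

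The same conflict occurs among twice differentiable functions. For $\bar s=9$ and $\theta_1=(2,1/9,7/18)$, the restriction is $9\rho_1+17\tau_0\le16$, whereas the optimal $\tau_0$ is $18/19$.

## Supplementary Material

### S1. Assumptions

The joint law of the times, covariates, and errors does not depend on $\boldsymbol\beta$. For a constant $C_*\ge1$:

(A1) Subjects are independent. The $n_k$ are nonrandom, with $1\le n_k\le C_*$. Each $t_{kl}$ has a density on $[0,1]$ between $1/C_*$ and $C_*$.

(A2) For every unit vector $\boldsymbol q$, $E\{(\boldsymbol q^T\boldsymbol x_{kl})^2\mid t_{kl}\}\ge1/C_*$ and $E[\exp\{(\boldsymbol q^T\boldsymbol x_{kl})^2/C_*\}\mid t_{kl}]\le2$.

(A3) Given the times and covariates of subject $k$, its error vector satisfies $E\exp(\boldsymbol q^T\boldsymbol\epsilon_k)\le\exp(C_*\|\boldsymbol q\|_2^2)$ for all $\boldsymbol q$.

(A4) We have $p\le n^{C_*}$. At most $C_*$ coefficient functions are nonzero, and each is $M$-Lipschitz.

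(A5) Given the times and covariates of subject $k$, $\boldsymbol\epsilon_k$ is centered Gaussian with covariance at least $C_*^{-1}\boldsymbol I$.

Throughout, $n$ is large and $C$ denotes a changing constant. In S2 and S3, it depends only on $(C_*,M,\bar s)$. We use $\#\mathcal G\le L$ and $\delta\le\sigma_g\le1$ for $g\in\mathcal G$. For $f\in\mathcal F_\theta$, we also use $N(u)\le MLu^{-\nu}$ on $[\delta,1]$ and $W(u)\le Mu^\kappa$ for all $u>0$.

### S2. Preliminary lemmas

**Lemma 1.** *For each fixed $\psi\in L_2$, $P(|\langle Y-f,\psi\rangle|>\delta\|\psi\|_2)\le e^{-L^2/C}$. The same holds for $Y'$ and $Y''$.*

*Proof.* The eigenvalues of $\Sigma_I=E\hat\Sigma_I$ lie in $[1/C,C]$. For unit vectors $\boldsymbol q,\boldsymbol q'$, the contribution of one subject to $n^{1/2}\boldsymbol q^T\hat\Sigma_I\boldsymbol q'$ has $j$th absolute moment at most $C^jj!\,n^{-1/2}$. By Bernstein's inequality, $|\boldsymbol q^T(\hat\Sigma_I-\Sigma_I)\boldsymbol q'|$ exceeds any fixed positive multiple of $\lambda_n$ with probability at most $e^{-L^2/C}$.

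Apply this to the coordinate vectors and to the direction of $\Sigma_I^{-1}\boldsymbol e_i$, and take a union bound over polynomially many cases. Outside an event of the stated probability, the entries of $\hat\Sigma_I-\Sigma_I$ are at most $\lambda_n$ in modulus, $\Sigma_I^{-1}\boldsymbol e_i$ is feasible, and $\hat{\boldsymbol\omega}_I^T\hat\Sigma_I\hat{\boldsymbol\omega}_I\le C$, for every $I$. Condition on such a design.

Let $\boldsymbol b_I$ be the value of $\boldsymbol\beta$ at the midpoint of $I$, and put $R_{kl}=\boldsymbol x_{kl}^T\{\boldsymbol\beta(t_{kl})-\boldsymbol b_I\}$. By (A4), $n^{-1/2}\sum_{t_{kl}\in I}R_{kl}^2\le C/n$. By Cauchy–Schwarz and (A3), all the $\boldsymbol b_I$ are feasible, except with probability $e^{-L^2/C}$.

Then $\boldsymbol z=\hat{\boldsymbol b}_I-\boldsymbol b_I$ satisfies $\|\hat\Sigma_I\boldsymbol z\|_\infty\le2\lambda_n$. Minimality of the $\ell_1$ norm and sparsity give $\|\boldsymbol z\|_1\le2C_*^{1/2}\|\boldsymbol z\|_2$. Hence

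$$\|\boldsymbol z\|_1^2/C\le\boldsymbol z^T\Sigma_I\boldsymbol z\le2\lambda_n\|\boldsymbol z\|_1+\lambda_n\|\boldsymbol z\|_1^2,$$

so $\|\boldsymbol z\|_1\le C\lambda_n$. On $I$,

$$Y-b_{I,i}=(\boldsymbol e_i-\hat\Sigma_I\hat{\boldsymbol\omega}_I)^T\boldsymbol z+n^{-1/2}\sum_{t_{kl}\in I}\hat{\boldsymbol\omega}_I^T\boldsymbol x_{kl}(R_{kl}+\epsilon_{kl}).$$

The first term, the contribution of the $R_{kl}$, and $f-b_{I,i}$ are all bounded by $CL^2n^{-1/2}$. The inner product of the remaining term with $\psi$ is a linear form in the errors. Its squared coefficients sum to at most $Cn^{-1/2}\sum_I(\int_I\psi)^2\le C\|\psi\|_2^2/n$. Now apply (A3). ∎

We apply Lemma 1 to the following functions:

- For $Y$: the Legendre basis functions on all cells.
- For $Y'$, conditionally on $Y$, and for each pair $(A,h)$ used in Section 2, including bands: $\Pi_h^Af$, the indicators of the pieces of $A$, and the indicators of $A\cap J$ for all grid intervals $J$.
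- For $Y''$, conditionally on $(Y,Y')$: $\Pi_h^Af$ and $\Pi_h^A(Y'-f)$.

There are polynomially many inequalities, even over all $i$. They hold together with probability at least $1-n^{-2}$, and we work on this event until the end of S3.

On this event, $\|\Pi_h(Y-f)\|_\infty\le\sigma_h$, and $\tilde f_g$ is within $C\sigma_g$ of the corresponding projection of $f$. The projection is bounded in supremum norm on each cell, and has bias at most $Cg^s$ on $\mathcal H(s)$. Since $g^s\le\sigma_g$ when $\sigma_g\ge\delta^{2\alpha}$,

$$\|\tilde f_g-f\|_\infty\le C\sigma_g\qquad\text{if }f\in\mathcal H(s)\text{ and }\sigma_g\ge\delta^{2\alpha}.\tag{S.1}$$

Write $\mu=\int|\Pi_h^Af|$ and $\mathcal E=\int(\Pi_h^Af)^2$. We have $\|\Pi_h^A(Y'-f)\|_2\le\delta\lceil|A|/h\rceil^{1/2}$. Expanding the product therefore gives

$$\Big|\int(\Pi_h^AY')(\Pi_h^AY'')-\mathcal E\Big|\le2\delta\mathcal E^{1/2}+D\le\mathcal E/2+3D.$$

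Together with the definition of $\hat\mu$, this yields

$$\mathcal E\le\hat E\le3\mathcal E+12D,\qquad\hat\mu\le\mu.\tag{S.2}$$

Now consider consecutive closed intervals and a level $z>0$. Call an interval *inner* if it lies in an active period of height greater than $z$, *faint* if it meets no such period, and *cut* otherwise. We use three facts repeatedly:

- At most $2N(z)$ intervals are cut.
- On a faint interval, $|f|\le z$.
- On an inner interval, $f$ has constant nonzero sign. If its average over a subset has modulus at most $z'$, Markov's inequality gives $0<|f|\le2z'$ on at least half of that subset.

**Lemma 2.** *(i) For every $A$, $h$, and $z>0$,*

$$\mu-\mathcal E/z\le z\{3W(2z)+2hN(z)\}.$$

*(ii) At level $\sigma_h$, the set $\hat S_h$ contains no faint $h$-cell. If $f\in\mathcal F_\theta$, then $h_\theta N(\sigma_{h_\theta})$ and $|\hat S_{h_\theta}\triangle S(f)|$ are at most $CL\delta^{2r}$.*

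*(iii) If $f\in\mathcal F_\theta$ and $\rho(\theta)>0$, then $\theta$ is compatible.*

*Proof.* (i) The pieces are intersections of $A$ with consecutive intervals, which we classify at level $z$. Only pieces whose average has modulus at most $z$ contribute positively. The cut, faint, and inner ones contribute at most $2zhN(z)$, $zW(z)$, and $2zW(2z)$, respectively.

(ii) On a faint cell, $|\Pi_hY|\le2\sigma_h$. An inner cell outside $\hat S_h$ has $|\Pi_hf|\le3\sigma_h$. Therefore

$$|\hat S_h\triangle S(f)|\le2hN(\sigma_h)+W(\sigma_h)+2W(6\sigma_h).$$

Take $h=h_\theta$ and use $u_\theta^\kappa=\delta^{2r}$.

(iii) By (S.2) and part (i) with $z=12L\sigma_g$, we have $T\le CL^2\sigma_g(\sigma_g^\kappa+h\sigma_g^{-\nu})$. ∎

### S3. Proof of Theorem 2

The main step shows that a class which survives (2.3) cannot contradict the true class.

**Lemma 3.** *Let $f\in\mathcal F_{\theta_0}$ with $\rho_0>0$, and let $\theta_1$ be compatible. Write $h_j=h_{\theta_j}$ and $u_j=u_{\theta_j}$. If $h_1\le h_0$, then*

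$$|\hat S_{h_0}\triangle\hat S_{h_1}|\le CL^3\varepsilon,\qquad\text{where }\varepsilon=\delta^{2b},\ \ b=\min(\rho_0,\rho_1).$$

*Proof. Step 1: scales.* Let $\xi=b/\kappa_0$, define $\eta$ by (3.1), and put

$$v=\delta^{2\xi},\qquad w=\delta^{2\max(\eta,a_1)}.$$

By (C1), $u_0\le v$ and $u_j^{\kappa_j}\le\varepsilon=v^{\kappa_0}$. By (C2) and (3.2), $\delta\le w\le u_1$ and $b+2\xi+\max(\eta,a_1)/a_1\le2$. Choose $h\in\mathcal G$ with $h\le w^{\kappa_1+\nu_1}<2h$. Then $h\le h_1$, and

$$w^{1+\kappa_1}\le v\varepsilon,\qquad\delta^4\le v^2\varepsilon\,w^{1/a_1}\le2v^2\varepsilon\,w^2h.\tag{S.3}$$

Let $z_1<\dots<z_K$ be the values of $\sigma_g$ in $[w,\sigma_{h_1}]$. Then $z_1<\sqrt2w$, $z_j=\sqrt2z_{j-1}$, and $z_K=\sigma_{h_1}$. Write $f_h=\Pi_hf$.

For each corresponding $g$, we have $\|\Pi_h\tilde f_g-f_h\|_\infty\le C\sigma_g$. Indeed, if $\eta\le a_1$, then $K=1$ and $g=h=h_1$, so $\Pi_h\tilde f_g=\Pi_hY$. If $\eta>a_1$, then $\eta\le\alpha_0$ by (C2), and (S.1) applies.

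Let $A_j$ be the set in (2.2) with $H=h_0$ and $\sigma_g=z_j$. It follows that

$$\hat S_{h_0}\cap\{|f_h|\le Lz_j/2\}\subset A_j\subset\hat S_{h_0}\cap\{|f_h|\le2Lz_j\}.\tag{S.4}$$

Put $m_j=|A_j|$ and $\mu_j=\int_{A_j}|f_h|$.

*Step 2: compatibility bounds the mass.* Classify the $h$-cells at level $u_0$. Partition $[0,1]$ into the cut cells and the runs between them, giving at most $4N(u_0)+1$ intervals. Each run lies in one active period or consists of faint cells. Except on faint runs, $|\int_{A_j\cap J}f|=\int_{A_j\cap J}|f_h|$. By Cauchy–Schwarz and the identity $\delta^2u_0^{-\nu_0}=u_0^{2+\kappa_0}$,

$$\begin{aligned}\hat\mu(A_j,h)&\ge\mu_j-u_0W(u_0)-2\delta\{(4N(u_0)+1)m_j\}^{1/2}\\&\ge\mu_j-Cv\varepsilon-Cv(L\varepsilon m_j)^{1/2}.\end{aligned}$$

By (S.4), $\int_{A_j}f_h^2\le2Lz_j\mu_j$. Thus (S.2) and (S.3) give

$$\frac{\hat E(A_j,h)}{12Lz_j}\le\frac{\mu_j}2+\frac{\delta^2(m_j/h)^{1/2}}{w}\le\frac{\mu_j}2+v(2\varepsilon m_j)^{1/2}.$$

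Since $h\le z_j^{\kappa_1+\nu_1}$, compatibility of $\theta_1$ gives $T\le2L^3z_j^{1+\kappa_1}$. Combining these bounds,

$$\mu_j\le C\{L^3z_j^{1+\kappa_1}+v\varepsilon+v(L\varepsilon m_j)^{1/2}\}.\tag{S.5}$$

*Step 3: the mass bounds the length.* By Lemma 2(ii), $\hat S_{h_0}$ consists of inner $h_0$-cells, apart from a set of measure at most $CL\varepsilon$. Within these inner cells, $\{|f_h|\le v\}$ has measure at most $2W(2v)\le C\varepsilon$. Hence $\mu_1\ge v(m_1-CL\varepsilon)$. With (S.3) and (S.5), this gives $m_1\le CL^3\varepsilon$.

If $K\ge2$, then $\eta>a_1$, and $\xi-\eta=\kappa_1\eta-b\ge0$. Thus $v\le w\le z_j$. Also $z_j^{\kappa_1}\le\sqrt2\varepsilon$. By (S.4), $\mu_j\ge(Lz_{j-1}/2)(m_j-m_{j-1})$. Substituting in (S.5),

$$m_j\le m_{j-1}+CL^2\varepsilon+C(\varepsilon m_j/L)^{1/2}\le m_{j-1}+C'L^2\varepsilon+m_j/L.$$

Since $K\le L$ and $(1-1/L)^{-L}$ is bounded, iteration gives $m_K\le CL^3\varepsilon$.

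*Step 4: the two differences.* Classify the $h_1$-cells at level $z_K$. The cut cells have total measure at most

$$2h_1N(\sigma_{h_1})\le2h_0N(\sigma_{h_0})\le CL\varepsilon.$$

Any other cell of $\hat S_{h_0}\setminus\hat S_{h_1}$ is faint, or is inner with $|\Pi_{h_1}f|\le3z_K$. On at least half of such a cell, $|f_h|\le6z_K$, and this part lies in $A_K$. Hence $|\hat S_{h_0}\setminus\hat S_{h_1}|\le2m_K+CL\varepsilon$.

Finally, $\hat S_{h_1}\setminus\hat S_{h_0}$ is covered by the cut cells and $S(f)\setminus\hat S_{h_0}$. By Lemma 2(ii), it has measure at most $CL\varepsilon$. ∎

Next we show that the accepted bands do not damage the domain estimate.

**Lemma 4.** *If $f\in\mathcal F_\theta$ and $\rho=\rho(\theta)>0$, every accepted band satisfies $|B\setminus S(f)|\le L^8\delta^{2\rho}$.*

*Proof.* Put $v=\sigma_g$ and $m=|B|$. On a $g$-cell that is faint at level $v$, we have $|\tilde f_g|\le Cv$, so $B$ avoids such cells. If $v\ge u_\theta$, it follows that

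$$|B\setminus S(f)|\le2gN(v)\le CL\delta^2v^{-2-\nu}\le CL\delta^{2r}.$$

It remains to exclude the case $v<u_\theta$ and $m>L^8\delta^{2\rho}$. In that case, $m>L^8v^\kappa$. Define $w$ by $w^{1+\kappa}=vm/L^2$, so that $L^3v\le w\le1$. Choose $h\in\mathcal G$ with $h\le w^{\kappa+\nu}<2h$. Then $h\le w^\kappa\le m$.

Let $\theta_0$ be a point verifying (a). Then $v^2m\ge\delta^{2\tau_0}\ge\delta^2$, so $\delta m^{1/2}\le vm$. By (b), $|\int_Bf|\ge vm$. Lemma 2(i), (S.2), and (b) now give

$$vm\le CLw^{1+\kappa}+\frac{27L^2v^2m+12D(B,h)}{w}\le\frac{Cvm}{L}+\frac{C\delta^2(m/h)^{1/2}}{w}.$$

Therefore $v^2mw^2h\le C\delta^4$, and so

$$v^2m\,(vm/L^2)^{1/\gamma}\le C\delta^4.\tag{S.6}$$

Apply (C3) to the pair $(\theta_0,\theta)$.

Suppose first that $\rho\le\Gamma$. Then $\kappa_0>0$, and the upper bound in (a) gives $v\ge\delta^{2\xi}$, where $\xi=\rho/\kappa_0$. By (3.2), the left side of (S.6) is at least

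$$L^8\delta^{2\{\rho+2\xi+(\rho+\xi)/\gamma\}}\ge L^8\delta^4.$$

Suppose instead that $\rho+(1+2\gamma)\tau_0\le4\gamma$. We have $vm=(v^2m\cdot m)^{1/2}\ge L^4\delta^{\tau_0+\rho}$ and $\gamma\le1$. The left side of (S.6) is then at least

$$L^2\delta^{2\tau_0+(\tau_0+\rho)/\gamma}\ge L^2\delta^4.$$

Both alternatives contradict (S.6). ∎

*Domain error.* Let $f\in\mathcal F_\theta$. The bound is trivial if $\rho(\theta)=0$. Otherwise, Lemmas 2(iii) and 3 show that $\theta$ is admissible. Thus $\hat\theta$ exists, and $\rho(\hat\theta)\ge\rho(\theta)-1/L$.

Apply (2.4) to whichever of $\theta$ and $\hat\theta$ has the larger width. Since $\delta^{-2/L}\le e$, Lemma 2(ii) gives $|\hat S^\circ\triangle S(f)|\le CL^4\delta^{2\rho}$. By (S.1), $B_\infty\subset S(f)$. There are at most $2L$ bands, and $\rho\le1/3$. Lemma 4 therefore yields

$$d(\hat\beta_i,f)\le CL^9\delta^{2\rho}\le CL^{11}n^{-\rho}.$$

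*Squared error.* Let $g_s$ be the largest $g$ with $\sigma_g\ge\delta^{2\alpha}$. By (S.1), $\hat g\ge g_s$. Comparison with $\tilde f_{g_s}$ gives $\|\tilde f_{\hat g}-f\|_\infty\le CL\delta^{2\alpha}$.

The intervals $[1.1L\sigma_g,1.9L\sigma_g]$ overlap for consecutive $g$. By (S.1), the set $\{|f|>2L\delta^{2\alpha}\}$ is therefore covered by $B_\infty$ and the bands with $g\le g_s$.

On such a band, $L\sigma_g/2\le\pm f\le3L\sigma_g$. In particular, $|B|\le W(3L\sigma_g)\le L^2\sigma_g^\kappa$. If $\sigma_g^2|B|\ge\delta^{2\tau(\theta)}$, then (a) holds. So does (b), by (S.2) and $\delta|B|^{1/2}\le\sigma_g|B|$. Every rejected band with $g\le g_s$ thus has $\int_Bf^2\le9L^2\delta^{2\tau}$. Summing,

$$\|\hat\beta_i-f\|_2^2\le CL^2\delta^{4\alpha}+CL^3\delta^{2\tau}\le CL^9n^{-\tau}.$$

*Global sparsity.* If $f\equiv0$, then every $\hat S_h$, every band, and $B_\infty$ are empty. This proves (ii).

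Outside the event of S2, both losses are at most $(L+M)^2$. The bounds in expectation follow. ∎

### S4. Proof of Theorem 1

The proof uses mixtures as in Ingster and Suslina (2003), and moment matching as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). All coefficients other than $f$ are set to zero. Constants may now depend on the fixed exponents, except those used to verify class membership, which depend only on $\bar s$.

Let $\psi(t)=t^{\bar s}/\{t^{\bar s}+(1-t)^{\bar s}\}$ on $[0,1]$, extended by zero to the left and one to the right. It has finite Hölder norm of order $\bar s$, and $\psi(t)\ge t^{\bar s}$ on $[0,1]$. For $h>0$, put

$$\phi_j(t)=\psi\big(1-|(t-1/4)/h-j|\big),\qquad j\in\mathbb Z.$$

These functions form a partition of unity. If $|\vartheta_j|\le w$, the Hölder norm of order $s\le\bar s$ of $\sum_j\vartheta_j\phi_j$ is at most $Cwh^{-s}$. For $\kappa\le1/\bar s$ and $z,u>0$,

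$$|\{0<z\phi_j\le u\}|\le2h\min\{1,(u/z)^{1/\bar s}\}\le2h(u/z)^\kappa.\tag{S.7}$$

**Lemma 5.** *Let $h\ge n^{-1/2}$ and $f=f_*+\sum_j\vartheta_j\phi_j$, with $f_*$ fixed. Put $\varsigma^2=1/(C_1nh)$ for a large constant $C_1$, and let $\boldsymbol Z$ be standard Gaussian. For any two priors on $\boldsymbol\vartheta$, the total variation distance between the data laws is at most that between the laws of $\boldsymbol\vartheta+\varsigma\boldsymbol Z$, plus a term $o(1)$ not depending on the priors.*

*Proof.* Let $U$ have entries $x_{kl,i}\phi_j(t_{kl})$. By Cauchy–Schwarz,

$$\|U\boldsymbol\vartheta\|_2^2\le\sum_j\vartheta_j^2\sum_{k,l}x_{kl,i}^2\phi_j(t_{kl}).$$

By Bernstein's inequality, all inner sums are at most $Cnh$ with probability tending to one. On this event, $\varsigma^2UU^T$ is dominated by the conditional error covariance, by (A5). The responses can then be generated from $U(\boldsymbol\vartheta+\varsigma\boldsymbol Z)$ by adding a known shift and independent Gaussian noise. This operation cannot increase total variation. ∎

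*Necessity of (C1).* Let $w=n^{-a}$ and $h=w^{\kappa+\nu}/4$. Use the first $J=\lfloor w^{-\nu}\rfloor$ positive odd indices, with $\vartheta_j\in\{0,w\}$ and $f_*=0$. The bumps have disjoint interiors, and their total length lies in $[w^\kappa/4,w^\kappa/2]$. By (S.7), all these functions belong to $\mathcal F_\theta$.

Since $w/\varsigma$ is bounded, changing one coordinate changes the data law by at most $1-1/C$ in total variation. The two domain losses on that bump sum to $2h$. Averaging over the hypercube, as in Assouad's argument, gives a maximal domain risk of at least $Jh/C\ge n^{-r}/C'$.

Now use the construction for $(s,0,1/s)$ with $f_*=1$. The resulting functions also belong to $\mathcal F_\theta$. The two squared losses on a bump sum to at least $w^2h/C$, so the maximal squared risk is at least $n^{-2\alpha}/C$. This proves (C1).

**Lemma 6.** *Let $b,\xi>0$ satisfy $\kappa_0\xi\le b<r_1$ and $b+2\xi\le1$, and define $\eta$ by (3.1). Suppose that*

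$$\text{(I)}\ \ b+2\xi+\eta/a_1>2\qquad\text{or}\qquad\text{(II)}\ \ \eta>\max(a_1,\alpha_0).$$

*For large $n$, every estimator satisfies at least one of the following:*

*(i) Its maximal domain risk on $\mathcal F_{\theta_1}$ is at least $n^{-b}/4$.*

*(ii) On $\mathcal F_{\theta_0}$, its maximal domain risk is at least $n^{-b}/2$ and its maximal squared risk is at least $n^{-b-2\xi}/2$.*

*Proof. Step 1: scales.* In either case $\eta>a_1$, so $\xi-\eta=\kappa_1\eta-b>0$. Choose $\eta'\in(a_1,\eta)$ such that the assumed inequality still holds with $\eta'$. Let $\zeta=\kappa_1+\nu_1$ in case (I), and $\zeta=\min(\kappa_1+\nu_1,1/s_0)$ in case (II). Then $\kappa_1\le\zeta\le1$ and $\eta'(2+\zeta)>1$. Put

$$m=n^{-b},\qquad v=n^{-\xi},\qquad w=n^{-\eta'},\qquad h=w^\zeta.$$

We have

$$v=o(w),\qquad mv/w=o(w^{\kappa_1}),\qquad n^{-1/2}\le h\le w^{\kappa_1}=o(m).$$

Moreover, $nhw^2$ is a negative power of $n$, while $nmv^2\ge1$. Hence

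$$h\le mv^2/w^2\le w^{\kappa_1}(v/w)\le v^{\kappa_1}.\tag{S.8}$$

Take $q=1$ in case (I), and a sufficiently large fixed integer $q$ in case (II). In both cases,

$$nmv^2(nhw^2)^q\to0.\tag{S.9}$$

*Step 2: priors.* Let $l_0,\dots,l_q$ be the Lagrange weights for evaluation at $v$ from the nodes $0,w/q,\dots,w$. Then $l_0=1+O(v/w)$, and $l_j=O(v/w)$ for $j\ge1$.

Let $G_0$ put weight one at $v$ and weight $\max(-l_j,0)$ at $jw/q$. Let $G_1$ put weight $\max(l_j,0)$ at $jw/q$. By the interpolation identity, these measures have equal moments of orders $0,\dots,q$. Normalize both to be probability measures. When $q=1$, $G_0$ is the point mass at $v$.

Put $K=\lceil m/h\rceil$, $V=[1/4,1/4+(K+1)h]$, $\ell=v^{1/\bar s}$, and $\Psi(t)=\psi\{1-\operatorname{dist}(t,V)/\ell\}$. Consider

$$f=v\Psi+\sum_{j=1}^K(\vartheta_j-v)\phi_j,$$

with the $\vartheta_j$ drawn independently, either all from $G_0$ or all from $G_1$. The Hölder norm of $v\Psi$ of order $\bar s$ is bounded.

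Under $G_0$, the sum vanishes in case (I), and $wh^{-s_0}\le1$ in case (II). Hence $f\in\mathcal H(s_0)$. Also $f\ge v\Psi$, and there is one active period. For $u<v$, we have $W(u)\le2u^{1/\bar s}$. For $u\ge v$, we have $W(u)\le2m+2\ell\le4v^{\kappa_0}$. Thus $f\in\mathcal F_{\theta_0}$, and $f\ge v$ on $V$.

Under $G_1$, we have $f\in\mathcal H(s_1)$, because $wh^{-s_1}\le1$. The number $J$ of nonzero $\vartheta_j$ has mean $O(Kv/w)=o(w^{\kappa_1}/h)$. With probability tending to one, therefore, $Jh\le w^{\kappa_1}/q$.

On this event, $f$ is a sum of nonnegative terms. There are $J$ bumps with heights in $[w/q,w]$. The remainder, $v(\Psi-\sum_{j=1}^K\phi_j)$, consists of two end pieces of height $v$, each with ramps of lengths $\ell$ and $h$. If $0<f\le u$ at a point, then one of these terms lies in $(0,u]$ there. By (S.7) and (S.8),

$$W(u)\le2Jh(qu/w)^{\kappa_1}+2(\ell+h)(u/v)^{\kappa_1}\le6u^{\kappa_1}.$$

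There are at most $J+2\le3w^{-\nu_1}$ active periods, all of height at most $w$. Thus $f\in\mathcal F_{\theta_1}$. Furthermore, $|V\cap S(f)|\le2h(J+1)=o(m)$.

*Step 3: indistinguishability.* Let $Q_0$ and $Q_1$ be the laws of $(\vartheta_1-v)/\varsigma+Z_1$ under the two priors. Let $d_k$ be the difference between the $k$th moments of $(\vartheta_1-v)/\varsigma$. Then $d_k=0$ for $k\le q$. Under both priors, $|\vartheta_1-v|\le w$ and $E|\vartheta_1-v|\le Cv$, so $|d_k|\le Cvw^{k-1}\varsigma^{-k}$.

The density of $Q_0$ is at least half the standard normal density. Expanding in Hermite polynomials,

$$\chi^2(Q_1,Q_0)\le2\sum_{k>q}\frac{d_k^2}{k!}\le C(v/\varsigma)^2(w/\varsigma)^{2q}.$$

By (S.9), $K\chi^2(Q_1,Q_0)\to0$. The product laws are thus at total variation distance $o(1)$. By Lemma 5, so are the data laws.

*Step 4: conclusion.* For any estimator, let $X=|V\cap S(\hat f)|/|V|$. Its means under the two priors differ by $o(1)$. If the mean under $G_0$ is at most $1/2$, then (ii) holds, since $|V|\ge m$ and $f\ge v$ on $V$. Otherwise, condition the second prior on its event from Step 2. The resulting average domain risk is at least $m\{1/2-o(1)\}$, which gives (i). ∎

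*Necessity of (C2).* If (C2) fails, choose $b$ strictly between $\min(\Gamma,\Delta)$ and $\min(\rho_0,\rho_1)$. By (C1), $\kappa_0>0$ and $b<\min(r_0,r_1)$. With $\xi=b/\kappa_0$, (3.2) verifies the assumptions of Lemma 6. Either conclusion contradicts attainability.

*Necessity of (C3).* Suppose $\rho_1>\Gamma$ and $\rho_1+(1+2\gamma_1)\tau_0>4\gamma_1$. Since $\rho_1<\gamma_1\le1$, we have $\tau_0>\rho_1$. Choose $b\in(\Gamma,\rho_1)$ and $\tau'\in(b,\tau_0)$ such that $b+(1+2\gamma_1)\tau'>4\gamma_1$. Put

$$\xi=\min\{b/\kappa_0,\ (\tau'-b)/2\},$$

with $b/0=\infty$. Condition (I) holds at the first value by (3.2), and at the second by the choice of $\tau'$. Also $b+2\xi\le\tau'<\tau_0\le1$. Lemma 6 applies, and either conclusion contradicts attainability. ∎

### S5. The unrestricted number of active periods

**Lemma 7.** *Let $f\in\mathcal H(s)$ satisfy $W(u)\le Mu^\kappa$, with $\kappa\le1/s$. Then $N(u)\le Cu^{\kappa-1/s}\log(e/u)$ for $0<u\le1$, where $C$ depends only on $(M,\bar s)$.*

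*Proof.* Let $q=\lceil s\rceil$. For an active period with left endpoint $t_0$, let $t_1$ be the supremum of those $t\le1$ for which $[t_0,t]$ contains at most $q$ zeros. Put $J=[t_0,t_1)$. Its closure contains the period, and $J$ contains at most $q$ zeros. Each point therefore belongs to at most $q+1$ such intervals, and at most $q+1$ of them have $t_1=1$.

For the others, every slightly longer interval contains more than $q$ zeros. Rolle's theorem gives $|f|\le M|J|^s$ on $J$. The intervals with $\ell/2<|J|\le\ell$ thus number at most

$$2(q+1)W(M\ell^s)/\ell\le C\ell^{s\kappa-1}.$$

A period of height greater than $u$ requires $\ell>(u/M)^{1/s}$. Summing over dyadic $\ell$ completes the proof. ∎

Neither the estimator nor (C1)–(C3) depends on $M$. Both theorems therefore remain valid if the bound on $N$ is omitted from the classes with $\nu=1/s-\kappa$.
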